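\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\uv}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\Psiv}{\boldsymbol{\Psi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
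\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title[A short proof of the ballistic limit]{A short proof of the ballistic limit for adaptive variants of SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jagannath and Sarangian proved that summary statistics of adaptive, momentum-based variants of stochastic gradient descent, including ADAM and MUON, follow an ordinary differential equation in high dimensions. We give a short, self-contained proof of their theorem. We condition each increment on the state of the algorithm a logarithmic number of steps earlier. A telescoping identity then produces the momentum correction to the drift term by term, and one Lipschitz estimate controls the errors. The inequalities of Doob and Gr\"onwall finish the proof and also give a rate of convergence.
\end{abstract}
\maketitle

\section{Introduction}

In practice, the stochastic gradient descent (SGD) of Robbins--Monro \cite{RM} has largely given way to algorithms such as ADAM \cite{KB} and MUON \cite{Muon}, which pass a moving average of past gradients through a nonlinear map. Jagannath and Sarangian \cite{JS} recently found the high-dimensional scaling limit of a broad class of these algorithms. When the learning rate $\delta$ is at most of the order of the inverse dimension $1/p$, a closed family of summary statistics converges to the solution of an ODE, called the \emph{ballistic limit}. This paper gives a simpler proof of that theorem.

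In fixed dimension, ODE limits for algorithms with parameter-dependent Markov noise are classical \cite{BMP,KY}, and the averaged vector field of ADAM was introduced by Dereich--Jentzen \cite{DJ}. In high dimensions, terms that are formally of order $\delta$ survive in the limit. For online SGD this goes back to Saad--Solla \cite{SS}, and Ben Arous--Gheissari--Jagannath \cite{BGJ} proved a general theorem. Linear momentum was treated in \cite{JJS}.

For the full class of algorithms, the only proof we know of is the original one \cite[Sections 4--7]{JS}. It follows the corrector method of Papanicolaou--Stroock--Varadhan \cite{PSV}. The statistic is perturbed by the solutions of three Poisson equations. To control them, the authors develop a theory of twice differentiable dependence on the parameter for Poisson equations in weighted spaces. They then bound the resulting remainders and martingales, prove tightness, and identify the limit through a martingale problem.

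Our proof works with the unperturbed statistic. The momentum forgets its past in $m\asymp\log(1/\delta)$ steps, so it is natural to condition each increment on the state $m$ steps earlier and to freeze the parameter in between. The obstacle is that the cost of freezing is not small. A step has length of order $\delta^{1/2}$, while the rate of change of a statistic has a gradient of order $\delta^{-1/2}$. We therefore compute this cost exactly, by the telescoping identity \eqref{eq:duhamel}. Its terms carry an extra factor of $\delta$, so the parameter \emph{can} be frozen in each of them. Their stationary means add up to the momentum correction of \cite{JS}. The whole argument needs one regularity lemma, which follows from the chain rule and H\"older's inequality. The only Poisson equation that appears is the one in the statement of the theorem, and no compactness argument is needed.

Several ingredients are borrowed. The blockwise scaling, the series for the corrector, and the coupling to a stationary chain over a logarithmic window are from \cite{JS}. There the coupling serves to bound the size of the increments \cite[Lemma 7.1]{JS}, as it does in Proposition~\ref{prop:key}(b) below; here it also identifies the drift. Conditioning one mixing time in the past is standard in stochastic approximation \cite{DAJJ,SY}, and the splitting of a sum into interleaved martingales is used by Duchi--Agarwal--Johansson--Jordan \cite{DAJJ}. The telescoping identity is a discrete Duhamel formula, of a kind used for adaptive Monte Carlo methods \cite{AR}. In those works the cost of freezing is an error term. In fixed dimension, order-$\delta$ corrections were computed by Cattaneo--Shigida \cite{CS} for algorithms with memory, by expanding past iterates around the current one, and by Allmeier--Gast \cite{AG} for Markov noise. We use no result from these papers.

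Section~\ref{sec:setup} states the theorem. Section~\ref{sec:proof} deduces it from an estimate on a single increment. Section~\ref{sec:reg} contains the regularity lemma, and Section~\ref{sec:incr} proves the increment estimate.

\section{Setup and Main Results}\label{sec:setup}

The setting is that of \cite[Section 2]{JS}; the points left implicit there are listed in Remark~\ref{rem:conv}. The data $Y_1,Y_2,\ldots$ are i.i.d.\ with law $P_n$, and the loss $L_n(\theta,Y)$ is $C^3$ in $\theta\in\RR^{p_n}$. The index $n$ is usually omitted. We write $\norm\cdot$ for Euclidean and operator norms, and $\norm W_q=(\EE\norm W^q)^{1/q}$.

\subsection{Adaptive, momentum-based SGD}

Let $B$ be a diagonal matrix with entries in $[0,\beta]$, where $\beta\in(0,1)$ does not depend on $n$. The parameter and the momentum evolve by
\begin{equation}\label{eq:alg}
X_\ell=BX_{\ell-1}+(I-B)\psi_{\theta_{\ell-1}}(Y_\ell),\qquad
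\theta_\ell=\theta_{\ell-1}-\delta\rho(X_\ell).
\end{equation}
The momentum lies in a closed convex set $\cX\subseteq(\RR^b)^p$, $b\in\{1,2\}$, which the update preserves. The pair $(\theta_0,X_0)$ is independent of the data, and $\max_i\norm{X_{0,i}}_8=O(1)$; for example, $X_0=0$.

\begin{definition}\label{def:alg}
The triple $(\rho,\psi,B)$ is an \emph{adaptive, momentum-based SGD algorithm} if the following hold with $C$ independent of $n$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $\psi_{\theta,i}(Y)=\phi(\partial_iL(\theta,Y))$ for a map $\phi\in C^2(\RR;\RR^b)$ of at most quadratic growth, meaning that $\norm{\phi^{(j)}(z)}\le C(1+z^2)$ for $j=0,1,2$.
\item The coordinates are partitioned into blocks $I_\alpha$, the set $\cX$ is a product over the blocks, and $\rho_{I_\alpha}(x)$ is a $C^3$ function of $x_{I_\alpha}$ alone. With $|x|_\alpha:=\norm{x_{I_\alpha}}/\sqrt{|I_\alpha|}$,
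\begin{equation}\label{eq:rho}
\bigl|\nabla^j\rho(x)[w_1,\ldots,w_j]\bigr|_\alpha\le C(1+|x|_\alpha)\,|w_1|_\alpha\cdots|w_j|_\alpha,\qquad 0\le j\le3.
\end{equation}
\end{enumerate}
\end{definition}

Condition \eqref{eq:rho} is the weighted norm bound of \cite[Definition 2.1]{JS} written out. The class contains SGD with or without momentum, ADAM, MUON, and their layer-wise combinations \cite[Section 12]{JS}.

\subsection{Main result}

Let $p_n\to\infty$ and $\delta_n\to0$, and let $\uv_n\in C^3(\RR^{p_n};\RR^k)$ be summary statistics, with $k$ fixed. The letter $u$ denotes any one component of $\uv_n$. Let $A_n\subseteq\RR^{p_n}$ be open, and put $E_R^*=\{\theta:\norm{\uv_n(\theta)}<R\}$. Each assumption below is imposed for every $R\ge1$, with $C_R$ independent of $n$.

\begin{assumption}[Localizability]\label{as:loc}
For all $\theta\in E_R^*\cap A_n$, all $i\le p$, and all unit vectors $h_1,h_2$,
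\[
\norm{\nabla^{j+1}u(\theta)}\le C_R,\qquad
\norm{\nabla_\theta^j\partial_iL(\theta,Y)[h_1,\ldots,h_j]}_{16}\le C_R,\qquad j=0,1,2.
\]
\end{assumption}

When $\theta$ is held fixed, the momentum is a Markov chain with kernel
\[
K_\theta f(x)=\EE f\bigl(Bx+(I-B)\psi_\theta(Y)\bigr).
\]
Its invariant law $\pi_\theta$ is the law of $\tilde X(\theta)=(I-B)\sum_{i\ge0}B^i\psi_\theta(Y_{-i})$, where $Y_0,Y_{-1},\ldots$ are further samples, independent of everything else.

\begin{assumption}[Bounded projections]\label{as:proj}
For all $\theta\in E_R^*\cap A_n$, $\norm{\langle\nabla u(\theta),\rho(\tilde X(\theta))\rangle}_4\le C_R$.
\end{assumption}

For $f=f(\theta,x)$, set $\tilde\cA_\theta f=\pi_\theta\langle\rho,\nabla_\theta f\rangle$ and $\tilde\cL_\theta f=\frac12\pi_\theta(\nabla_\theta^2f[\rho,\rho])$. The \emph{momentum corrector} $\chi^u(\theta,\cdot)$ is the continuous solution, of at most quadratic growth, of
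\begin{equation}\label{eq:poisson}
(I-K_\theta)\chi^u=-(K_\theta-\pi_\theta)\langle\nabla u(\theta),\rho\rangle,\qquad \pi_\theta\chi^u=0.
\end{equation}
Lemma~\ref{lem:reg} shows that it exists, is unique, and is $C^1$ in $\theta$. Let $\Psiv_n$ be the vector with components
\begin{equation}\label{eq:drift}
\Psi_n^u(\theta)=(-\tilde\cA_\theta+\delta\tilde\cL_\theta)u-\delta\tilde\cA_\theta\chi^u.
\end{equation}

\begin{assumption}[Closability]\label{as:close}
We have $\delta_n=O(1/p_n)$, and for some locally Lipschitz $\Psiv:\RR^k\to\RR^k$ not depending on $R$,
\[
\varepsilon_n(R):=\sup\nolimits_{\theta\in E_R^*\cap A_n}\norm{\Psiv_n(\theta)-\Psiv(\uv_n(\theta))}\to0.
\]
\end{assumption}

Let $\tau_R=\inf\{\ell\ge0:\theta_\ell\notin E_R^*\}$. For a set $A$, let $\tau_A$ be the first $\ell\ge0$ for which the segment $[\theta_{\ell-1},\theta_\ell]$ is not contained in $A$, where $\theta_{-1}=\theta_0$.

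\begin{assumption}\label{as:exit}
For every $T>0$, $\PP(\tau_{A_n}\le\tau_R\wedge\lfloor T/\delta_n\rfloor)\to0$.
\end{assumption}

Let $\uv_n(t)$ be the piecewise linear path that takes the value $\uv_n(\theta_\ell)$ at time $\ell\delta_n$.

\begin{theorem}[{Jagannath--Sarangian \cite[Theorem 2.6]{JS}}]\label{thm:main}
Consider an adaptive, momentum-based SGD algorithm that satisfies Assumptions~\ref{as:loc}--\ref{as:exit}, with $\uv_n(\theta_0)\Rightarrow\nu$. Let $\uv$ be the solution on $[0,T]$ of
\begin{equation}\label{eq:ode}
\dd\uv_t=\Psiv(\uv_t)\,\dd t,\qquad\uv_0\sim\nu.
\end{equation}
Then $\uv_n\Rightarrow\uv$ in $C([0,T];\RR^k)$.
\end{theorem}

Our proof uses \eqref{eq:rho} only for $j\le2$, and Assumption~\ref{as:proj} only in $L^2$. It also gives the rate \eqref{eq:rate}.

\begin{remark}\label{rem:conv}
The convexity of $\cX$, a moment bound on $X_0$, and the existence of the solution of \eqref{eq:ode} up to time $T$ are used tacitly in \cite{JS}. The same is true of the derivative bounds between consecutive iterates. In \cite{JS}, $\tau_A$ is written as the first time an \emph{iterate} lies outside $A$. This agrees with our definition when $A$ is convex, as it is in every application there. See also Remark~\ref{rem:hull}.

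For arbitrary open sets, the statement would be false if only the iterates were constrained. Run online SGD from $\theta_0=0$ with $L=-\langle e_1,\theta\rangle$ and $\delta=1/p$, so that $\theta_\ell=\ell\delta e_1$. Let $A_n$ be the union of the slabs $|\langle e_1,\theta\rangle-\ell\delta|<\delta/4$, and let $u$ be smooth and equal to $\ell\delta$ on the $\ell$th slab. The iterates stay in $A_n$, and Assumptions~\ref{as:loc}--\ref{as:close} hold with $\Psiv=0$, yet $\uv_n(t)=t$.
\end{remark}

\section{Proof of Dynamics}\label{sec:proof}

Fix $R\ge3$, and set
\[
U=E_R^*\cap A_n,\qquad\tau=\tau_U,\qquad N=\lceil T/\delta\rceil,\qquad m=\lceil\log\delta/\log\beta\rceil.
\]
Thus $\beta^m\le\delta$, and we take $n$ so large that $2\le m\le N$. The time $\tau$ is a stopping time for $\cF_\ell=\sigma(\theta_0,X_0,Y_1,\ldots,Y_\ell)$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $R$, $T$, and the constants in the hypotheses. In particular $p\lesssim1/\delta$.

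\subsection{Step 1: Expansion of one increment}

We cancel the step that would leave $U$, along with all later steps. That is, we keep the recursion for $X_\ell$ and replace the second equation in \eqref{eq:alg} by
\[
\theta_\ell=\theta_{\ell-1}-\delta\rho(X_\ell)\one_{\{\ell<\tau\}}.
\]
If $\tau=0$, we also move $\theta_0$ to a fixed point of $U$. (If $U$ is empty, Steps 1 and 2 are vacuous.) This changes neither $\theta_\ell$ for $\ell<\tau$ nor $X_\ell$ for $\ell\le\tau$. The linear interpolation $(\theta_t)_{t\ge0}$ now stays in $U$. The exit times and the path $\uv_n(t)$ still refer to the original algorithm.

Fix a component $u$, and define
\[
F(\theta,x)=-\langle\nabla u(\theta),\rho(x)\rangle,\qquad
\bar F(\theta)=\pi_\theta F,\qquad
g_j(\theta,\cdot)=K_\theta^jF(\theta,\cdot)-\bar F(\theta)\quad(j\ge0).
\]
Let $c=\Psi_n^u-\bar F$ be the sum of the two correction terms in \eqref{eq:drift}. For $f=f(\theta,x)$, write $\cD f=-\delta\langle\rho(x),\nabla_\theta f\rangle$. This is the derivative along a step:
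\begin{equation}\label{eq:along}
\frac{\dd}{\dd t}f(\theta_{\ell-1+t},X_\ell)=\one_{\{\ell<\tau\}}\cD f(\theta_{\ell-1+t},X_\ell),\qquad0<t<1.
\end{equation}
For $\ell\ge1$, put
\[
Z_\ell=g_0(\theta_{\ell-1},X_\ell)+\int_0^1(1-t)\,\cD F(\theta_{\ell-1+t},X_\ell)\,\dd t.
\]
Since $\cD F=\delta\nabla^2u[\rho,\rho]$, Taylor's formula reads
\begin{equation}\label{eq:taylor}
u(\theta_\ell)-u(\theta_{\ell-1})-\delta\Psi_n^u(\theta_{\ell-1})=\delta\bigl(Z_\ell-c(\theta_{\ell-1})\bigr),\qquad1\le\ell<\tau.
\end{equation}
Seen from $m$ steps earlier, $Z_\ell$ has mean close to $c$ and only logarithmic size. This is the content of the following estimate, which is proved in Section~\ref{sec:incr}.

\begin{proposition}\label{prop:key}
The following bounds hold.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $\sup_U|c|\lesssim1$, and $\norm{\rho(X_\ell)}_4+\norm{Z_\ell}_2\lesssim\delta^{-1/2}$ for $\ell\ge1$.
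\item $\norm{Z_\ell}_2\lesssim m$ for $\ell\ge m$.
\item For $\ell\ge m$ and $s=\ell-m$,
\[
\bigl\|\bigl(\EE[Z_\ell\mid\cF_s]-c(\theta_s)\bigr)\one_{\{s<\tau\}}\bigr\|_1\lesssim m^2\sqrt\delta+\PP(s<\tau\le\ell)^{1/2}.
\]
\end{enumerate}
\end{proposition}

\subsection{Step 2: Summing the increments}

We claim that
\begin{equation}\label{eq:E}
\cE:=\max_{r\le N,\ r<\tau}\Bigl\|\uv_n(\theta_r)-\uv_n(\theta_0)-\delta\sum_{\ell=1}^r\Psiv_n(\theta_{\ell-1})\Bigr\|
\quad\text{satisfies}\quad\EE\,\cE\lesssim m^2\sqrt\delta,
\end{equation}
where $\cE=0$ if $\tau=0$. By \eqref{eq:taylor}, each component of the vector in \eqref{eq:E} equals
\[
\delta\sum_{\ell=m}^r\bigl(Z_\ell-\EE[Z_\ell\mid\cF_{\ell-m}]\bigr)
+\delta\sum_{\ell=m}^r\bigl(\EE[Z_\ell\mid\cF_{\ell-m}]-c(\theta_{\ell-m})\bigr)\one_{\{\ell-m<\tau\}},
\]
up to an error of at most $\delta\sum_{\ell<m}|Z_\ell|+m\delta\sup_U|c|$. By (a), this bound has mean $O(m\sqrt\delta)$.

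Split the first sum according to the residue of $\ell$ modulo $m$. Each of the $m$ pieces is a martingale with at most $N/m$ increments. By (b) and Doob's $L^2$ inequality, the maximum of the first term over $r\le N$ has mean
\[
\lesssim\delta\cdot m\cdot\sqrt{N/m}\cdot m\lesssim m^{3/2}\sqrt\delta.
\]
For the second term, note that $\sum_\ell\PP(\ell-m<\tau\le\ell)\le m$. By (c) and Cauchy--Schwarz, its maximum has mean $\lesssim m^2\sqrt\delta+\delta\sqrt{Nm}$. This proves \eqref{eq:E}.

\subsection{Step 3: Comparison with the ODE}

Let $O_R$ be the set of initial points from which the solution of the ODE exists on $[0,T]$ and has norm less than $R-2$ throughout. These sets are open, the solution map is continuous on them, and $\nu(O_R)\uparrow1$. Let $\vv_n$ be the solution started from $\uv_n(0)$, set to zero if it does not exist on $[0,T]$. Then $\vv_n\Rightarrow\uv$ by the continuous mapping theorem. It remains to show that $\sup_{t\le T}\norm{\uv_n(t)-\vv_n(t)}\to0$ in probability.

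We work on the event $G=\{\uv_n(0)\in O_R,\ \tau_{A_n}>\tau_R\wedge N\}$, on which $\tau\ge1$. By Assumption~\ref{as:exit} applied with $T+1$, we have $\liminf_n\PP(G)\ge\nu(O_R)$. Put $t_*=T\wedge(\tau-1)\delta$. Since $\Psiv_n$ is bounded on $U$, each step $\ell\le N\wedge(\tau-1)$ changes $\uv_n$ by at most $2\cE+O(\delta)$. Since $\Psiv$ is Lipschitz on the ball of radius $R$, interpolating \eqref{eq:E} linearly gives
\[
\sup_{t\le t_*}\Bigl\|\uv_n(t)-\uv_n(0)-\int_0^t\Psiv(\uv_n(t'))\,\dd t'\Bigr\|\lesssim\cE+\varepsilon_n(R)+\delta.
\]
By Gr\"onwall's inequality,
\begin{equation}\label{eq:gronwall}
\sup\nolimits_{t\le t_*}\norm{\uv_n(t)-\vv_n(t)}\lesssim\cE+\varepsilon_n(R)+\delta,
\end{equation}
and the right side tends to zero in probability.

To remove the stopping, suppose that $\tau\le N$ and that the left side of \eqref{eq:gronwall} is at most $1$. Then $\norm{\uv_n(\theta_{\tau-1})}<R-1$. As $\tau\le\tau_R\wedge N<\tau_{A_n}$, the cancelled step lies in $A_n$, so it must leave $E_R^*$. Until it does so it lies in $U$, where $\nabla\uv_n$ is bounded. Hence $\delta\norm{\rho(X_\tau)}\gtrsim1$. By (a) and Markov's inequality, this has probability
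\[
\lesssim\sum\nolimits_{\ell\le N}\delta^4\norm{\rho(X_\ell)}_4^4\lesssim\delta.
\]
Therefore $\PP(G\cap\{\tau\le N\})\to0$. When $\tau>N$ we have $t_*=T$, so \eqref{eq:E} and \eqref{eq:gronwall} give
\begin{equation}\label{eq:rate}
\one_{\{\uv_n(0)\in O_R\}}\sup_{t\le T}\norm{\uv_n(t)-\vv_n(t)}=O_{\PP}\bigl(\varepsilon_n(R)+\sqrt\delta\log^2(1/\delta)\bigr).
\end{equation}
Letting $n\to\infty$ and then $R\to\infty$ proves Theorem~\ref{thm:main}. \qed

\begin{remark}\label{rem:hull}
Assumptions~\ref{as:proj} and~\ref{as:close} are needed only at the iterates. So if Assumption~\ref{as:loc} holds on the convex hull of $A_n$, it is enough to impose Assumption~\ref{as:exit} on the iterates. In that case take $U=E_R^*\cap\operatorname{conv}A_n$, and also stop at the first iterate outside $A_n$.
\end{remark}

\section{Regularity of the fixed-parameter chain}\label{sec:reg}

In this section we show that the functions $g_j$ decay geometrically and have Lipschitz gradients. For a random vector $W$, let $[W]_q=\max_\alpha\norm{\,|W|_\alpha}_q$. For $q\ge2$, Minkowski's inequality in $L^{q/2}$ gives $[W]_q\le\max_i\norm{W_i}_q$. It also gives, for real random variables $H_\alpha$,
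\begin{equation}\label{eq:mink}
\Bigl\|\Bigl(\sum\nolimits_\alpha|I_\alpha|H_\alpha^2\Bigr)^{1/2}\Bigr\|_q\le\sqrt p\,\max_\alpha\norm{H_\alpha}_q,
\qquad\text{and so}\qquad\norm W_q\le\sqrt p\,[W]_q.
\end{equation}
Let $\theta\in U$, and let $h,h'$ be unit vectors. By Definition~\ref{def:alg}(i) and Assumption~\ref{as:loc}, the variables $\phi^{(j)}(\partial_iL)$, $j\le2$, are bounded in $L^8$. The chain rule and H\"older's inequality then give
\begin{equation}\label{eq:psi}
[\psi_\theta(Y)]_8+[\partial_h\psi_\theta(Y)]_4+[\partial_h\partial_{h'}\psi_\theta(Y)]_4\lesssim1.
\end{equation}
Since $U$ need not be convex, we let $d_U(\theta,\theta')$ be the infimum of the lengths of polygonal paths from $\theta$ to $\theta'$ in $U$. Integrating along such paths shows that $\nabla u$ and $\nabla^2u$ are $O(1)$-Lipschitz for $d_U$, and that
\begin{equation}\label{eq:psilip}
[\psi_\theta(Y)-\psi_{\theta'}(Y)]_4+[\partial_h\psi_\theta(Y)-\partial_h\psi_{\theta'}(Y)]_4\lesssim d_U(\theta,\theta').
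\end{equation}

\begin{lemma}\label{lem:reg}
On $U\times\cX$, the functions $g_j$ are $C^1$ in $\theta$. The unique solution of \eqref{eq:poisson} is $\chi^u=\sum_{j\ge1}g_j$, and this series may be differentiated in $\theta$ term by term.

Moreover, let $\xi=(\vartheta,W)$ and $\xi'=(\vartheta',W')$ be random points of $U\times\cX$ with $[W]_8+[W']_8\lesssim1$, and put $\Delta(\xi,\xi')=\norm{d_U(\vartheta,\vartheta')}_4+[W-W']_4$. Then, uniformly in $j\ge0$,
\begin{gather}
\sqrt\delta\,\norm{g_j(\xi)}_2+\norm{\cD g_j(\xi)}_2\lesssim\beta^j,\qquad\norm{\cD F(\xi)}_2\lesssim1,\label{eq:decay}\\
\sqrt\delta\,\norm{F(\xi)-F(\xi')}_2+\norm{\cD F(\xi)-\cD F(\xi')}_1+\norm{\cD g_j(\xi)-\cD g_j(\xi')}_1\lesssim\Delta(\xi,\xi').\label{eq:lip}
\end{gather}
\end{lemma}

\begin{proof}
We first take deterministic points $(\theta,x)$ and $(\theta',x')$, and put
\[
M_\alpha=1+|x|_\alpha+|x'|_\alpha,\qquad\Delta_\alpha=d_U(\theta,\theta')+|x-x'|_\alpha.
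\]
A prime on a function means that it is evaluated at $(\theta',x')$. We have $g_j=-\langle\nabla u,a_j\rangle$, where
\[
a_j=\EE\rho(V_j)-\EE\rho(V_\infty),\qquad
V_j=B^jx+(I-B)\sum_{i=0}^{j-1}B^i\psi_\theta(Y_{-i}),\qquad V_\infty=\tilde X(\theta).
\]
By \eqref{eq:psi} and Taylor's formula, $\theta\mapsto V_j$ is differentiable term by term as a map into $L^4$, for $0\le j\le\infty$. By \eqref{eq:rho} and H\"older's inequality, the remainder in the first-order expansion of $V\mapsto\EE\rho(V)$ is locally quadratic in the $L^4$ norm. Hence $\partial_h\EE\rho(V_j)=\EE\,\nabla\rho(V_j)[\partial_hV_j]$.

Fix a unit vector $h$ and a block $\alpha$. Summing geometric series in \eqref{eq:psi} and \eqref{eq:psilip} gives the following bounds, in which each left side is measured in $L^4$:
\begin{gather*}
|V_j|_\alpha\lesssim M_\alpha,\qquad|\partial_hV_j|_\alpha\lesssim1,\\
|V_j-V_\infty|_\alpha+|\partial_hV_j-\partial_hV_\infty|_\alpha\lesssim\beta^jM_\alpha,\qquad
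|V_j-V_j'|_\alpha+|\partial_hV_j-\partial_hV_j'|_\alpha\lesssim\Delta_\alpha.
\end{gather*}
By \eqref{eq:rho} and the convexity of $\cX$, for $y,z\in\cX$ and any vectors $v,w$,
\[
|\rho(y)-\rho(z)|_\alpha+\bigl|\nabla\rho(y)[v]-\nabla\rho(z)[w]\bigr|_\alpha
\lesssim(1+|y|_\alpha+|z|_\alpha)(1+|v|_\alpha)\bigl(|y-z|_\alpha+|v-w|_\alpha\bigr).
\]
Apply this with $(y,z)$ equal to $(V_j,V_\infty)$, $(V_j,V_j')$ and $(V_\infty,V_\infty')$, and with $(v,w)=(\partial_hy,\partial_hz)$. Taking expectations and using H\"older's inequality, we get
\[
|a_j|_\alpha+|\partial_ha_j|_\alpha\lesssim\beta^jM_\alpha^2,\qquad
|a_j-a_j'|_\alpha+|\partial_ha_j-\partial_ha_j'|_\alpha\lesssim M_\alpha\Delta_\alpha.
\]
Now $\partial_hg_j=-\nabla^2u[h,a_j]-\langle\nabla u,\partial_ha_j\rangle$, where $\nabla u$ and $\nabla^2u$ are bounded and Lipschitz for $d_U$. Summing over the blocks and then taking the supremum over $h$, we obtain
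\begin{align}
|g_j|+\norm{\nabla_\theta g_j}&\lesssim\beta^j\Bigl(\sum\nolimits_\alpha|I_\alpha|M_\alpha^4\Bigr)^{1/2},\label{eq:pt1}\\
|g_j-g_j'|+\norm{\nabla_\theta g_j-\nabla_\theta g_j'}&\lesssim\Bigl(\sum\nolimits_\alpha|I_\alpha|M_\alpha^4\Delta_\alpha^2\Bigr)^{1/2}.\label{eq:pt2}
\end{align}
By \eqref{eq:rho}, the map $\rho$ obeys the same bounds as $a_0$. So \eqref{eq:pt1} and \eqref{eq:pt2} also hold with $\rho$ or $F$ in place of $g_0$.

These two bounds show that $g_j$ and $\nabla_\theta g_j$ are continuous, and that their sums over $j$ converge locally uniformly. They also dominate the sums by a quadratic function of $x$. Since $K_\theta g_j=g_{j+1}$ and $\pi_\theta g_j=0$, the sum $\chi^u=\sum_{j\ge1}g_j$ is centred and solves $(I-K_\theta)\chi^u=g_1$, which is \eqref{eq:poisson}. The difference $f$ of two solutions satisfies $f(x)=\EE f(V_j)\to\EE f(V_\infty)=0$, so the solution is unique.

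Finally, substitute the random points $\xi,\xi'$. Then $\norm{M_\alpha^2}_4\lesssim1$ and $\norm{M_\alpha^2\Delta_\alpha}_2\lesssim\Delta(\xi,\xi')$. By \eqref{eq:mink}, the right side of \eqref{eq:pt1} is $O(\sqrt p\,\beta^j)$ in $L^4$, and that of \eqref{eq:pt2} is $O(\sqrt p\,\Delta(\xi,\xi'))$ in $L^2$. Since $\cD f=-\delta\langle\rho,\nabla_\theta f\rangle$ and $\delta p\lesssim1$, Cauchy--Schwarz gives \eqref{eq:decay} and \eqref{eq:lip}.
\end{proof}

By \eqref{eq:psi} we have $[\tilde X(\theta)]_8\lesssim1$, so \eqref{eq:decay} applies to $\xi=(\theta,\tilde X(\theta))$. The correction terms in \eqref{eq:drift} can therefore be written as
\begin{equation}\label{eq:c}
c(\theta)=\tfrac12\pi_\theta(\cD F)+\sum_{j\ge1}\pi_\theta(\cD g_j),
\qquad\text{where}\quad|\pi_\theta(\cD F)|\lesssim1,\quad|\pi_\theta(\cD g_j)|\lesssim\beta^j.
\end{equation}

\section{Controlling the increments}\label{sec:incr}

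\begin{proof}[Proof of Proposition~\ref{prop:key}]
\textit{(a)} The bound on $c$ follows from \eqref{eq:c}. The parameter $\theta_{\ell-1}$ lies in $U$ and is independent of $Y_\ell$, so \eqref{eq:psi} gives $[X_\ell]_8\le\beta[X_{\ell-1}]_8+O(1)$. Thus $[X_\ell]_8\lesssim1$ for all $\ell$. The bound on $\rho(X_\ell)$ now follows from \eqref{eq:rho} and \eqref{eq:mink}, and the bound on $Z_\ell$ from \eqref{eq:decay}.

\smallskip
\textit{(b)} Let $s=\ell-m$. We run a stationary chain with the parameter frozen at $\theta_s$, on the same data as the algorithm:
\[
W_s=\tilde X(\theta_s),\qquad W_i=BW_{i-1}+(I-B)\psi_{\theta_s}(Y_i)\quad(s<i\le\ell).
\]
Given $\cF_s$, each $W_i$ has law $\pi_{\theta_s}$, so $[W_i]_8\lesssim1$. The path $(\theta_t)$ stays in $U$, so (a) gives $\norm{d_U(\theta_t,\theta_s)}_4\lesssim m\sqrt\delta$ for all real $t\in[s,\ell]$. Subtracting the two recursions and applying \eqref{eq:psilip} conditionally on $\cF_{i-1}$, we find
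\[
[X_i-W_i]_4\le\beta[X_{i-1}-W_{i-1}]_4+O(m\sqrt\delta),
\qquad\text{so}\qquad[X_i-W_i]_4\lesssim\beta^{i-s}+m\sqrt\delta.
\]
Since $\beta^{m/2}\le\sqrt\delta$, it follows that
\begin{equation}\label{eq:couple}
\Delta\bigl((\theta_t,X_{\ell-j}),(\theta_s,W_{\ell-j})\bigr)\lesssim m\sqrt\delta
\qquad\text{for }t\in[s,\ell],\quad0\le j\le m/2.
\end{equation}
By \eqref{eq:lip}, this gives $\norm{F(\theta_{\ell-1},X_\ell)-F(\theta_s,W_\ell)}_2\lesssim m$. By Assumption~\ref{as:proj}, both $F(\theta_s,W_\ell)$ and $\bar F(\theta_{\ell-1})$ are $O(1)$ in $L^2$. By \eqref{eq:decay}, so is the integral in $Z_\ell$. This proves (b).

\smallskip
\textit{(c)} Write $\EE_s=\EE[\,\cdot\mid\cF_s]$. Since $K_\theta g_{j-1}=g_j$, for all $i,j\ge1$ we have
\[
\EE[g_{j-1}(\theta_{i-1},X_i)\mid\cF_{i-1}]=g_j(\theta_{i-1},X_{i-1}).
\]
Hence the variables $\gamma_j=\EE_s\,g_j(\theta_{\ell-j-1},X_{\ell-j})$, $0\le j<m$, satisfy $\gamma_{m-1}=g_m(\theta_s,X_s)$ and
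\[
\gamma_{j-1}-\gamma_j=\EE_s\bigl[g_j(\theta_{\ell-j},X_{\ell-j})-g_j(\theta_{\ell-j-1},X_{\ell-j})\bigr],\qquad1\le j<m.
\]
Summing over $j$ and using \eqref{eq:along}, we obtain the exact identity
\begin{equation}\label{eq:duhamel}
\begin{aligned}
\EE_sZ_\ell=g_m(\theta_s,X_s)+\EE_s\int_0^1\Bigl[&(1-t)\,\cD F(\theta_{\ell-1+t},X_\ell)\\
&+\sum_{j=1}^{m-1}\one_{\{\ell-j<\tau\}}\cD g_j(\theta_{\ell-j-1+t},X_{\ell-j})\Bigr]\dd t.
\end{aligned}
\end{equation}
We make three changes to the right side, and measure the cost of each in $L^1$ on the event $\{s<\tau\}\in\cF_s$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Drop $g_m$ and the terms with $j>m/2$. By \eqref{eq:decay}, this costs $O(\beta^m\delta^{-1/2}+\beta^{m/2})=O(\sqrt\delta)$.
\item Drop the indicators, which equal one unless $s<\tau\le\ell$. By \eqref{eq:decay} and Cauchy--Schwarz, this costs $O(\PP(s<\tau\le\ell)^{1/2})$.
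\item In each remaining term, replace the parameter by $\theta_s$ and $X$ by $W$. By \eqref{eq:lip} and \eqref{eq:couple}, this costs $O(m\sqrt\delta)$ per term, and $O(m^2\sqrt\delta)$ in total.
\end{enumerate}
Since each $W_i$ has conditional law $\pi_{\theta_s}$, what is left is
\[
\tfrac12\pi_{\theta_s}(\cD F)+\sum_{1\le j\le m/2}\pi_{\theta_s}(\cD g_j).
\]
By \eqref{eq:c}, this equals $c(\theta_s)+O(\sqrt\delta)$, which proves (c).
\end{proof}

\end{document}
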